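# The Exceptional Sets of PTSC: Universality and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xia based perturbation-tolerant structural controllability (PTSC) on a dichotomy for single-input structured systems. Either all controllable realizations withstand every complex perturbation of a given pattern, or almost none does. This paper shows that the exceptions to "almost none" can be arbitrarily complicated. Up to a factor of free nonzero parameters, they can form the solution set of any system of integer polynomial equations, even with one perturbed entry and a planar system graph that has one directed cycle. With one perturbed entry, the existence of tolerant real weights is therefore $\exists\mathbb R$-complete, and that of tolerant integer weights is equivalent to Hilbert's tenth problem over $\mathbb Q$. For acyclic single-input graphs, both questions are decidable in polynomial time. When the number of inputs is unrestricted, deciding whether all controllable realizations are tolerant is coNP-complete.

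## I. Introduction

Faults and attacks can change the link weights of a networked control system, and one would like to know from the topology whether controllability survives. Structural controllability [1] guarantees controllability for almost all weights. Strong structural controllability [2] guarantees it for all nonzero weights. Neither distinguishes the links that an attacker can reach from those that it cannot.

Zhang and Xia [3] made this distinction by introducing PTSC. They call a numerical system perturbation-tolerantly controllable (PTC) if it stays controllable under arbitrary complex changes of some prescribed entries. For one input, they proved that either all controllable realizations of a pattern are PTC or almost none is, and they gave a polynomial-time graph test for the alternative. The test settles, with probability one, the feasibility of the structured controllability radius problem (SCRP). For several inputs, "all" has to be weakened to "almost all" [3, Remark 1], [4].

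These results leave out sets of measure zero. In Lin's theory [1] a designer loses nothing by ignoring such sets, because one controllable realization implies that almost all are controllable. For tolerance this implication fails, so well-chosen weights may protect a network that fails the PTSC test.

The closest lower bound known to us is due to Zhang, Xia and Zhan [5]. They proved that SCRP feasibility is NP-hard for a given numerical system, using many inputs and many affinely coupled perturbation parameters. Optimization problems for link insertions and deletions are studied in [6]. To our knowledge, the exceptional sets of PTSC have not been investigated.

In this paper, we ask how far the dichotomy and the test of [3] can be extended beyond generic weights. The contributions are as follows.

1) We give a single-input pattern with $n$ states whose generic realization tolerates no perturbed entry, while other realizations tolerate $n(n-1)/2-1$ entries at once. No single-input system tolerates more than $n(n+1)/2$ (Theorem 1).

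2) We show that the tolerant realizations can form any affine variety defined over the integers, times a factor of free nonzero parameters. One input, one perturbed entry, and a planar graph of treewidth at most three with one directed cycle suffice (Theorem 2). This determines the complexity of the existence problem with one perturbed entry (Corollary 1). Without the cycle, the problem is polynomial (Proposition 4).

3) We prove that the definition of PTSC in [3], applied literally to systems with an unrestricted number of inputs, is coNP-complete to verify, even with one perturbed entry (Theorem 3).

Theorem 2 is a universality theorem in the tradition of Mnëv [7]; see [8] for a survey, and [9] for the dependence of spectral properties of patterns on the field. Its proof uses two classical ideas: feedback does not move zeros [10], and Sidon sets keep the terms of a polynomial product apart [11].

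Section II defines the exceptional sets, and Section III collects preliminaries. Sections IV and V treat one input and several inputs. Section VI gives a consequence for SCRPs, and Section VII concludes.

*Notations:* We write $\mathcal J_p=\{1,\dots,p\}$. The submatrix of $M$ with rows $\mathcal I_1$ and columns $\mathcal I_2$ is $M[\mathcal I_1,\mathcal I_2]$. The $i$th unit vector is $e_i$, and $\mathbf 1_{\mathcal S}$ is the indicator vector of $\mathcal S$. The coefficient of $z^k$ in $f$ is $[z^k]f$. Throughout, $\mathbb K$ is a subfield of $\mathbb C$ and $\mathbb K^*=\mathbb K\setminus\{0\}$.

## II. PTSC and Its Exceptional Sets

### A. Structured Systems

Consider
$$\dot x=Ax+Bu,\qquad A\in\mathbb C^{n\times n},\ B\in\mathbb C^{n\times m},$$
and write $b$ for $B$ when $m=1$. For a pattern $\bar M$ with entries in $\{0,*\}$, let $\mathbf S_{\bar M}$ be the space of complex matrices that vanish wherever $\bar M$ does. Its members are the *realizations* of $\bar M$. As in [3], a $*$ entry may take the value zero.

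The system graph has an edge $(x_j,x_i)$ if $\bar A_{ij}=*$ and an edge $(u_j,x_i)$ if $\bar B_{ij}=*$. The corresponding entries of a realization are its *weights*. Self-loops count as directed cycles.

A perturbation structure is a pattern $\bar F$ of size $n\times(n+m)$, whose $*$ entries are the *perturbed entries*. They need not correspond to edges of the system graph.

**Definition 1 ([3]).** A pair $(A,B)$ is *PTC* with respect to $\bar F$ if $[A,B]+\Delta$ is controllable for every $\Delta\in\mathbf S_{\bar F}$. A controllable pair that is not PTC is *perturbation-sensitively controllable* (PSC).

**Proposition 1 ([3, Proposition 1 and Theorem 1]).** Suppose that the single-input pattern $(\bar A,\bar b)$ is structurally controllable, i.e., it has a controllable realization. Then either every controllable realization is PTC with respect to $\bar F$, or almost every realization is PSC. Which case holds is decidable in polynomial time.

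The pattern is called *PTSC* in the first case and *perturbation-sensitively structurally controllable* (PSSC) in the second.

### B. The Exceptional Sets

Let $\mathbf{TS}_{\mathbb K}$ be the set of PTC realizations whose weights lie in $\mathbb K$. Perturbations remain complex for every $\mathbb K$. For a PSSC pattern, $\mathbf{TS}_{\mathbb C}$ is the set of exceptions in Proposition 1.

**Example 1.** Let
$$A+\Delta A=\begin{bmatrix}0&0&\delta&0\\ s_1&0&0&0\\ c&s_2&0&0\\ 0&0&0&w\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\0\\0\\b_4\end{bmatrix},$$
where $\delta$ is the perturbation and all weights are nonzero. The upper $3\times3$ block has characteristic polynomial $\lambda^3-\delta(s_1s_2+c\lambda)$. Controllability is lost exactly when $w$ is one of its roots (see Proposition 2). The pattern is thus PSSC, yet the realizations with $s_1s_2+cw=0$ are PTC.

With several inputs a second kind of exception appears: PSC realizations of a pattern whose realizations are almost all PTC.

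## III. Preliminaries

### A. Controllability

By the Popov–Belevitch–Hautus (PBH) test [10], $(A,B)$ is uncontrollable if and only if $q^{\intercal}[A-\lambda I,B]=0$ for some $q\ne0$ and $\lambda\in\mathbb C$. For $\mathcal S\subseteq\mathcal J_n$, let $\mathcal U(\mathcal S)$ be the set of columns with no perturbed entry in the rows $\mathcal S$. For $H=[A,b]$, put $D(H)=\det[b,Ab,\dots,A^{n-1}b]$. The following facts are standard.

**Lemma 1.**

1) Let $q$ have support $\mathcal S$. Some $\Delta\in\mathbf S_{\bar F}$ satisfies $q^{\intercal}([A-\lambda I,B]+\Delta)=0$ if and only if $q^{\intercal}$ annihilates the columns $\mathcal U(\mathcal S)$ of $[A-\lambda I,B]$.

2) Two uncoupled systems driven by one scalar input are jointly controllable if and only if each is controllable and they have no common eigenvalue.

3) $H=[A,b]$ is PTC if and only if $D(H+\Delta)$ is a nonzero constant on $\mathbf S_{\bar F}$.

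*Proof:* 1) A perturbed entry in a row of $\mathcal S$ gives the product of $q^{\intercal}$ with its column any desired value. The products with the columns in $\mathcal U(\mathcal S)$ do not depend on $\Delta$.

2) A common eigenvalue has a left eigenspace of dimension at least two, which contains a nonzero vector annihilating $b$. If there is no common eigenvalue, each left eigenvector is supported on one subsystem.

3) A complex polynomial has no zero exactly when it is a nonzero constant. ∎

Diagonal similarities, and multiplication of $[A,B]$ by a nonzero scalar, preserve patterns and controllability. They therefore preserve PTC and PSC.

### B. Complexity

Let $\mathrm{Feas}(\mathbb K)$ be the problem of deciding whether given polynomials with integer coefficients have a common zero over $\mathbb K$. The problem $\mathrm{Feas}(\mathbb R)$ is complete for the class $\exists\mathbb R$, which contains NP [8].

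The problem $\mathrm{Feas}(\mathbb Q)$ is Hilbert's tenth problem over the rationals. According to the 2026 preprints [12], [13], it is undecidable. We use these preprints only in the paragraph after Corollary 1.

## IV. Tolerant Exceptions in the Single-Input Case

### A. The Gap between Generic and Chosen Weights

We first show that the PTSC test can miss almost the largest possible amount of tolerance.

**Theorem 1.** For $n\ge3$, consider the pattern with edges $(u,x_1)$ and $(u,x_2)$, the path $x_2\to x_3\to\dots\to x_n$, and self-loops at $x_2,\dots,x_n$.

1) It is PSSC with respect to every nonzero $\bar F$.

2) Each controllable realization with equal self-loop weights is PTC with respect to a structure with $n(n-1)/2-1$ perturbed entries.

Moreover, no single-input system with $n$ states is PTC with respect to a structure with more than $n(n+1)/2$ perturbed entries.

*Proof:* 1) Give the self-loops distinct nonzero weights $a_2,\dots,a_n$, and give the other edges weight one. This realization is controllable by Lemma 1.2.

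List the columns of $[A-\lambda I,b]$ in the order $x_1,u,x_2,\dots,x_n$, and number them $0,\dots,n$. Column $0$ is $-\lambda e_1$, and column $n$ is $(a_n-\lambda)e_n$. For $\lambda\in\{0,a_n\}$ and $1\le k<n$, column $k$ has support exactly $\{k,k+1\}$.

Suppose that the entry in row $i$ and column $j$ is perturbed. If $i\le j$, take $\lambda=0$ and $\mathcal S=\{1,\dots,j\}$. If $i>j$, take $\lambda=a_n$ and $\mathcal S=\{j+1,\dots,n\}$. In both cases, solving the two-term column equations gives a vector with support $\mathcal S$ that annihilates every column other than $j$. Since $i\in\mathcal S$, the realization is PSC by Lemma 1.1.

2) Controllability forces all weights, including the common self-loop weight $a$, to be nonzero. For each $i\ge3$, perturb $b_i$ and all $A_{ij}$ with $j\le i-2$. These are $\sum_{i=3}^n(i-1)=n(n-1)/2-1$ entries.

The perturbed state matrix $A'$ is lower triangular with diagonal $(0,a,\dots,a)$. Deleting row $2$ and column $n$ of $A'-aI$ leaves a nonsingular triangular matrix. Both left eigenspaces are therefore lines, spanned by $e_1$ and $e_2$. Since $b_1$ and $b_2$ are nonzero and unperturbed, the PBH test gives controllability.

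The last bound belongs to the theory of partial matrices of constant rank [14], [15], and we include a short proof. Let $H$ be PTC and $\mathcal S\ne\emptyset$. By Lemma 1.1, the left kernel of $H[\mathcal S,\mathcal U(\mathcal S)]$ contains no vector of full support, so it lies in a coordinate hyperplane. Hence the column space of this submatrix contains $e_i$ for some $i\in\mathcal S$.

Start with $\mathcal S_1=\mathcal J_n$, choose such an index $i_k\in\mathcal S_k$, and put $\mathcal S_{k+1}=\mathcal S_k\setminus\{i_k\}$. The sets $\mathcal U(\mathcal S_k)$ increase with $k$. For each $l\le k$, the span of the columns $\mathcal U(\mathcal S_k)$ of $H$ thus contains a vector that agrees with $e_{i_l}$ on $\mathcal S_l$. These $k$ vectors are independent, so $|\mathcal U(\mathcal S_k)|\ge k$. Row $i_k$ then has at most $n+1-k$ perturbed entries. Summing over $k$ gives the bound. ∎

### B. Notch Principle

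We now generalize Example 1. A *notch network* consists of:

- a *stem* $x_1\to\dots\to x_N$;
- some *skip edges* $(x_i,x_j)$ with $j\ge i+2$, where $j-i-1$ is called the *span* of the edge;
- a separate cycle $y_1\to\dots\to y_L\to y_1$;
- the input edges $(u,x_1)$ and $(u,y_1)$.

The only perturbed entry is $A_{1N}$, a feedback link from $x_N$ to $x_1$. There are $n=N+L$ states. The $n+1$ edges that are not skip edges are called *basic*.

Suppose the basic weights are nonzero. The *normalized weight* of a skip edge $(x_i,x_j)$ is its weight divided by the product of the stem weights between $x_i$ and $x_j$. Define
$$\phi(\lambda)=\sum_P\ \prod_{\text{skip edges }e\text{ of }P}(\text{normalized weight of }e)\,\lambda^{\operatorname{span}(e)},\tag{1}$$
where $P$ ranges over the paths from $x_1$ to $x_N$. The stem itself contributes $1$, so $\phi(0)=1$. Let $\sigma$ be the product of the stem weights and $w$ the product of the cycle weights.

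**Proposition 2 (Notch principle).** A realization of a notch network is controllable if and only if all basic weights are nonzero. It is PTC if and only if, in addition, $\lambda^L-w$ divides $\phi(\lambda)$.

*Proof:* Write $A=\operatorname{diag}(A_1,A_2)$ for the stem part and the cycle part. Both parts have triangular controllability matrices. They are both controllable exactly when all basic weights, except possibly that of $(y_L,y_1)$, are nonzero. Their characteristic polynomials are $\lambda^N$ and $\lambda^L-w$, so Lemma 1.2 gives the first claim.

The perturbation $\delta e_1e_N^{\intercal}$ is a state feedback for the stem part, which therefore stays controllable. The quantity $e_N^{\intercal}(\lambda I-A_1)^{-1}e_1$ is the sum, over the paths $P$ in (1), of the weight of $P$ times $\lambda^{-|P|}$, where $|P|$ counts vertices. Hence
$$\det(\lambda I-A_1-\delta e_1e_N^{\intercal})=\lambda^N-\delta\sigma\phi(\lambda).\tag{2}$$

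By Lemma 1.2, controllability is lost exactly when (2) vanishes at a root $\mu$ of $\lambda^L-w$. As $\mu\ne0$, some $\delta$ achieves this if and only if $\phi(\mu)\ne0$. The roots of $\lambda^L-w$ are simple, and the second claim follows. ∎

In words, the attacker tries to move a pole of the stem onto a pole of the cycle. The designer can prevent this only by placing a zero of the stem at every pole of the cycle.

### C. Encoding Polynomial Equations

For $p_1,\dots,p_d\in\mathbb Z[\xi_1,\dots,\xi_r]$, let $V_{\mathbb K}$ be their set of common zeros in $\mathbb K^r$. The next proposition replaces these equations by conditions on one product of two univariate polynomials.

**Proposition 3.** From $p_1,\dots,p_d$ one can compute in polynomial time a polynomially bounded integer $L$ and nonempty sets $\mathcal S_f,\mathcal S_g,\mathcal T\subseteq\mathcal J_{L-1}$, with $\max\mathcal S_f+\max\mathcal S_g<L$, that have the following property. For every $\mathbb K$, the set $V_{\mathbb K}$ is in bijection with the set of pairs
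$$f=1+\sum_{k\in\mathcal S_f}f_kz^k,\qquad g=1+\sum_{k\in\mathcal S_g}g_kz^k\tag{3}$$
over $\mathbb K$ that satisfy
$$[z^k](fg)=1\quad\text{for all }k\in\mathcal T.\tag{4}$$
The bijection and its inverse are given by integer polynomials independent of $\mathbb K$.

The proof is in Appendix A.

### D. Universality

**Theorem 2.** From $p_1,\dots,p_d$ one can construct in polynomial time a structurally controllable single-input pattern with $n$ states, and a structure $\bar F$ with one perturbed entry, such that:

1) the system graph has exactly one directed cycle, and its underlying undirected graph is planar with treewidth at most three;

2) the pattern is PSSC with respect to $\bar F$;

3) for every subfield $\mathbb K$ of $\mathbb C$, there is a bijection
$$\mathbf{TS}_{\mathbb K}\ \cong\ V_{\mathbb K}\times(\mathbb K^*)^{n+1}.$$

The bijection and its inverse are given by rational functions with integer coefficients. These functions are independent of $\mathbb K$, and their denominators do not vanish on the respective sets.

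*Proof:* Take $L,\mathcal S_f,\mathcal S_g,\mathcal T$ from Proposition 3, and put $\mathcal S_h=\mathcal J_{L-1}\setminus\mathcal T$. Build a notch network with a cycle of length $L$ and a stem whose vertices, in order, are $v_{-L},\dots,v_{L+2}$. Its skip edges are as follows.

| Type | Edge | Range | Span | Normalized weight |
|---|---|---|---|---|
| 1 | $(v_{-k-1},v_0)$ | $k\in\mathcal S_f$ | $k$ | $f_k$ |
| 2 | $(v_0,v_{k+1})$ | $k\in\mathcal S_g$ | $k$ | $g_k$ |
| 3 | $(v_{-\lceil k/2\rceil},v_{\lfloor k/2\rfloor+1})$ | $k\in\mathcal S_h$ | $k$ | $h_k$ |
| 4 | $(v_L,v_{L+2})$ | one edge | $1$ | $-a$ |

1) All skip edges point forward, so there is only one directed cycle. Draw the stem on a line, with types 1, 2 and 4 above it and the nested edges of type 3 below it. No edges cross.

For the treewidth, list the vertices $v_1,v_{-1},v_2,v_{-2},\dots,v_L,v_{-L}$. Every edge between two of them joins vertices at most two places apart. The bags formed by $v_0$ and three consecutive vertices give a decomposition of width three for this part. The rest of the graph consists of a triangle, two bridges and a cycle, attached at cut vertices.

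2) Give the basic edges weight one and the skip edges weight zero. Then $\phi=1$, so this realization is PSC by Proposition 2.

3) Every path from $v_{-L}$ to $v_{L+2}$ passes through $v_L$. If it visits $v_0$, it uses at most one edge of type 1, at most one of type 2, and none of type 3. If it avoids $v_0$, it uses exactly one edge of type 3 and none of types 1 and 2. With $f,g$ as in (3) and $h=\sum_{k\in\mathcal S_h}h_kz^k$, this gives
$$\phi(\lambda)=(1-a\lambda)\bigl(f(\lambda)g(\lambda)+h(\lambda)\bigr).\tag{5}$$

The second factor has degree less than $L$, and $\phi(0)=1$. By Proposition 2, a realization with nonzero basic weights is therefore PTC if and only if $\phi=1-\lambda^L/w$. This identity forces $a\ne0$ by comparing degrees, and then $w=a^{-L}$ by evaluating at $1/a$. Substituting $\lambda=z/a$ shows that PTC is equivalent to
$$a\ne0,\qquad w=a^{-L},\qquad f(z/a)\,g(z/a)+h(z/a)=1+z+\dots+z^{L-1}.\tag{6}$$

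In the last equation, the constant terms always agree. The coefficients indexed by $\mathcal S_h$ determine $h$ and impose nothing else. Those indexed by $\mathcal T$ say that the pair $f(z/a),g(z/a)$ satisfies (4), so it corresponds to a point of $V_{\mathbb K}$.

A PTC realization is thus specified by three independent choices: a point of $V_{\mathbb K}$, a value $a\in\mathbb K^*$, and nonzero weights on the $n$ basic edges other than $(y_L,y_1)$. The weight of that last edge follows from $w=a^{-L}$. In both directions, the only divisions are by $a$ and by basic weights. ∎

**Corollary 1.** Consider single-input patterns with one perturbed entry. For each $\mathbb K$, deciding whether $\mathbf{TS}_{\mathbb K}\ne\emptyset$ is equivalent to $\mathrm{Feas}(\mathbb K)$ under polynomial-time many-one reductions. In particular:

1) the existence of a real PTC realization is $\exists\mathbb R$-complete;

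2) the existence of an integer PTC realization is equivalent to Hilbert's tenth problem over $\mathbb Q$.

Both statements remain true for the graphs described in Theorem 2.

*Proof:* Theorem 2 gives one reduction. For the other, let $E$ be the matrix unit at the perturbed entry. The degree of $D(H+\delta E)$ in $\delta$ is at most $n^2$. By Lemma 1.3, $H$ is PTC if and only if, for some $y$,
$$yD(H)=1,\qquad D(H+kE)=D(H)\quad(k=1,\dots,n^2).$$
Determinants have division-free circuits that can be built in polynomial time [16]. One new unknown per gate turns these conditions into a polynomial-size instance of $\mathrm{Feas}(\mathbb K)$.

Finally, multiplying a rational PTC realization by a common denominator gives an integer one. ∎

Combined with [12] or [13], Corollary 1 implies that no algorithm decides whether a single-input network has integer weights that tolerate one given perturbed entry. The generic version of this question is polynomial by Proposition 1.

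**Example 2.** Take a notch network with $N=9$, $L=5$, and skip edges $(x_1,x_4)$, $(x_2,x_4)$, $(x_4,x_6)$, $(x_4,x_7)$, $(x_7,x_9)$. Then $\phi=(1-a\lambda)fg$, where $f$ and $g$ have degree at most two. As in (6), tolerance requires a factorization of $1+z+z^2+z^3+z^4$ into two quadratics. Over $\mathbb R$ there is one:
$$\Bigl(1+\tfrac{1+\sqrt5}{2}z+z^2\Bigr)\Bigl(1+\tfrac{1-\sqrt5}{2}z+z^2\Bigr).$$
Over $\mathbb Q$ the quartic is irreducible. This 14-state pattern therefore has real PTC realizations but no rational ones.

**Remark 1.** For real weights, the construction also works against real perturbations if two entries are perturbed. Extend the stem by an edge $(x_N,x_{N+1})$ of weight $s$, and perturb $A_{1N}$ and $A_{1,N+1}$. Polynomial (2) becomes $\lambda^{N+1}-\sigma(\delta_1\lambda+s\delta_2)\phi(\lambda)$. Real $\delta_1,\delta_2$ can make it vanish at a given $\mu\ne0$ exactly when $\phi(\mu)\ne0$, so the divisibility condition is unchanged.

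### E. Acyclic Networks

The one cycle in Theorem 2 cannot be removed. Without it, the test of [3] also decides whether tolerant weights exist.

**Proposition 4.** Let $(\bar A,\bar b)$ be structurally controllable with an acyclic graph, and let $\bar F$ be arbitrary. The graph contains a unique path from $u$ through all state vertices. For every $\mathbb K$, we have $\mathbf{TS}_{\mathbb K}\ne\emptyset$ if and only if the pattern consisting of this path alone is PTSC with respect to $\bar F$. In that case there is a PTC realization with weights in $\{0,1\}$.

*Proof:* A controllable realization has $A^{n-1}b\ne0$, so some walk of $n$ edges starts at $u$. By acyclicity it is a path $u=x_0\to x_1\to\dots\to x_n$ after renumbering, and all edges point forward along it. If this path is PTSC, unit weights on it and zero weights elsewhere give a PTC realization.

Conversely, let $H$ be PTC, and give its input column the index $0$. For $\epsilon\ne0$ and any matrix $M$ of the same size, put $M^{(\epsilon)}_{ij}=\epsilon^{i-j-1}M_{ij}$. This operation maps $\mathbf S_{\bar F}$ onto itself. It conjugates the controllability matrix by $\operatorname{diag}(\epsilon,\dots,\epsilon^n)$, so it preserves $D$. By Lemma 1.3,
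$$D(H^{(\epsilon)}+\Delta)=D(H)\ne0\quad\text{for all }\Delta\in\mathbf S_{\bar F}.$$

As $\epsilon\to0$, the path weights stay fixed and all other weights tend to zero. The limit is therefore a PTC realization of the path. All controllable realizations of a path are diagonally similar, so the path is PTSC. ∎

## V. Sensitive Exceptions in the Multi-Input Case

With several inputs, one may still ask for the guarantee that PTSC gives for one input: that *every* controllable realization is PTC. We first show that, unlike tolerant exceptions, sensitive ones can always be found with small integer weights.

For nonempty $\mathcal S\subseteq\mathcal J_n$ and $\lambda\in\{0,1\}$, let $\mathcal A(\mathcal S,\lambda)$ be the set of realizations for which $\mathbf 1_{\mathcal S}^{\intercal}$ annihilates the columns $\mathcal U(\mathcal S)$ of $[A-\lambda I,B]$. By Lemma 1.1, its controllable members are PSC.

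**Lemma 2.** If a PSC realization exists, then some $\mathcal A(\mathcal S,\lambda)$ contains a controllable realization with integer weights of modulus at most $n^3$.

*Proof:* Take a PSC realization and a PBH witness $(q,\lambda)$ for a perturbation that destroys its controllability. After a diagonal similarity and a scaling, $q=\mathbf 1_{\mathcal S}$ and $\lambda\in\{0,1\}$. The realization then lies in $\mathcal A(\mathcal S,\lambda)$.

Each equation defining this set says that some weights in one column sum to $0$ or $1$. Solve each nontrivial equation for one of its weights. Some maximal minor of the controllability matrix is a nonzero polynomial of degree at most $n^2$ in the remaining weights. It is therefore nonzero at a point with coordinates in $\{0,\dots,n^2\}$. ∎

**Theorem 3.** Given a structurally controllable $(\bar A,\bar B)$ with an unrestricted number of inputs, and given $\bar F$, deciding whether every controllable realization is PTC is coNP-complete. Hardness holds for instances with one perturbed entry in which almost all realizations are PTC. In these instances, if a PSC realization exists, then one exists with all weights nonzero.

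*Proof:* Membership in coNP follows from Lemma 2. For hardness we use the NP-complete vertex cover problem [17]. Let $\Gamma$ be a graph without isolated vertices and with edges numbered $1,\dots,\ell$, where $\ell\ge2$. The question is whether $\Gamma$ has a vertex cover of size at most $\kappa$, where $1\le\kappa\le\ell$.

*Construction.* For each edge $e$ and each endpoint $v$ of $e$, create two *core* states $(e,v,1)$ and $(e,v,2)$. The four core states of an edge $e$ form *layer* $e$. The core states of a vertex $v$ form the *group* $\mathcal W_v$. Add the following:

- all edges from layer $e$ to layer $e+1$, with indices modulo $\ell$;
- for each core state, an edge to a private sink state;
- a state $c$ with edges to all of layer $1$;
- for each $v$, a set of $|\mathcal W_v|$ *group inputs*, each joined to all of $\mathcal W_v$;
- $\kappa$ *global inputs*, each joined to $c$ and to all core states;
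- an input $u_0$ joined to $c$ and to one more sink state $s_0$.

There are $n=8\ell+2$ states. The only perturbed entry is the weight of $(u_0,c)$. Write $B_v$ for the square block of $B$ from the group inputs of $v$ to $\mathcal W_v$.

*Almost all realizations are PTC.* Suppose that all weights are nonzero and all $B_v$ are nonsingular. Let $q^{\intercal}$ annihilate the perturbed PBH matrix. The group inputs force $q$ to vanish on the core, and a global input then forces $q_c=0$. The columns of the core states and of $u_0$ force $q$ to vanish on the sinks. Thus $q=0$.

*A PSC realization gives a cover.* Let $(q,\lambda)$ be a PBH witness for the perturbed system. Then $q_c\ne0$, since otherwise $q$ is also a witness for the unperturbed system.

Suppose $\lambda=0$. Row $s_0$ of $[A,B]$ has a single entry, in column $u_0$, and controllability makes it nonzero. Adjusting $q_{s_0}$ then yields a nonzero vector annihilating $[A,B]$, a contradiction. Hence $\lambda\ne0$.

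The equation $q^{\intercal}A=\lambda q^{\intercal}$ now shows that each state in the support of $q$ has an out-neighbor in that support. The support therefore contains no sink and, starting from $c$, meets every layer. So the set $X$ of vertices whose groups meet the support is a vertex cover.

For $v\in X$, the nonzero restriction of $q$ to $\mathcal W_v$ annihilates $B_v$. The group input columns thus have rank at most $4\ell-|X|$. The other nonzero columns of $[A,B]$ belong to the $4\ell$ core states, to $c$, to $u_0$, or to the global inputs. Therefore
$$n=\operatorname{rank}[A,B]\le(4\ell-|X|)+4\ell+2+\kappa,$$
which gives $|X|\le\kappa$.

*A cover gives a PSC realization.* Let $X$ be a cover with $|X|\le\kappa$, and put $\mathcal S=\{c\}\cup\bigcup_{v\in X}\mathcal W_v$. Each non-sink state has at least two out-neighbors in $\mathcal S$. Each input other than $u_0$ has either none or at least two. Hence the equations of $\mathcal A(\mathcal S,1)$ are solvable and force no weight to be zero. They do not involve the edges into sinks or the edges out of $u_0$.

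Choose a member of $\mathcal A(\mathcal S,1)$ as follows.

- Give the edges into sinks and the edges out of $u_0$ weight one.
- For $v\notin X$, take $B_v=I$.
- For $v\in X$, let the columns of $B_v$ span the vectors with zero sum.
- For each $v\in X$, let one global input have weight $1$ at $c$ and weight $-1$ at one state of $\mathcal W_v$. Set all other global weights to zero.
- Choose the remaining weights of $A$ in any way that satisfies the equations.

Let $p^{\intercal}[A-\mu I,B]=0$. The group and global inputs force $p$ to equal $\gamma\mathbf 1_{\mathcal S}$ outside the sinks, for some scalar $\gamma$. Column $c$ gives $\gamma(1-\mu)=0$. If $\gamma\ne0$, then $\mu=1$, column $s_0$ gives $p_{s_0}=0$, and column $u_0$ gives $\gamma=0$. So $\gamma=0$, and the columns of the core states and of $u_0$ then give $p=0$.

This member is controllable, and hence PSC. On the affine space $\mathcal A(\mathcal S,1)$, the product of all weights and a suitable controllability minor is a nonzero polynomial. Some PSC realization therefore has all weights nonzero. ∎

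## VI. Implications to SCRPs

For one perturbed entry, the structured controllability radius $\rho(A,b)$ is the least $|\delta|$, with $\delta\in\mathbb C$, that destroys controllability. It is infinite exactly for PTC systems. Corollary 1 thus gives the complexity of deciding whether some choice of weights makes the SCRP infeasible.

Exact tolerance may require exact weights, so a designer might settle for a large finite radius. This is also hard. Since scaling the system scales $\rho$, we prescribe some of the weights.

**Proposition 5.** There is an absolute constant $C$ with the following property. Given a single-input pattern with $n$ states, one perturbed entry, and prescribed values $\pm1$ for some weights, it is NP-hard to distinguish between these cases:

1) the remaining weights can be chosen in $\{-2,-1,0,1\}$ so that $\rho=\infty$;

2) every complex choice of the remaining weights gives $\rho\le C\sqrt n$.

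The proof is in Appendix B.

## VII. Conclusion

The measure-zero qualifications in the theory of PTSC cannot be removed. For one input and one perturbed entry, the tolerant exceptions can encode any system of integer polynomial equations once the graph is allowed one directed cycle. For acyclic graphs, the test of Zhang and Xia decides whether tolerant weights exist. With an unrestricted number of inputs, excluding sensitive exceptions is coNP-complete. The cycle in Theorem 2 grows with the encoded system, and we do not know whether universality persists when all cycles have bounded length.

## Appendix

### A. Proof of Proposition 3

*Step 1: normal form.* We rewrite the system using only equations of the forms
$$\text{(L)}\ \ \sum_{i\in\mathcal I}\xi_i=1\quad(1\le|\mathcal I|\le3),\qquad\qquad\text{(Q)}\ \ \xi_i(1-\xi_j)+\xi_l=1\quad(i,j,l\text{ distinct}).$$

Given distinct unknowns $\xi,\eta$, one such equation defines a new unknown equal to $1$, $1-\xi$, $1-\xi-\eta$, or $1-\xi(1-\eta)$. A bounded number of these steps produces a copy of $\xi$, or any of $-\xi$, $\xi+\eta$ and $\xi\eta$. Copies keep the operands distinct.

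Evaluate each $1-p_k$ in this way, using doubling for coefficients and squaring for powers, and impose by (L) that the result is $1$. This gives polynomially many equations. Each added unknown is a fixed integer polynomial in $\xi_1,\dots,\xi_r$, so the new solution set is in polynomial bijection with $V_{\mathbb K}$. Let the new system have $t$ unknowns and $s$ equations.

*Step 2: exponents.* Put
$$\alpha_i=4t^3+2t^2i+i^2\quad(i\in\mathcal J_t),\qquad R=\alpha_t,\qquad\mathcal E=\{0,\alpha_1,\dots,\alpha_t\}.$$
Then $\alpha_1<\dots<\alpha_t<2\alpha_1$. Since $1\le i^2+j^2\le2t^2$, the sum $\alpha_i+\alpha_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $i,j$. Consequently:

- (a) $\alpha_i-\alpha_j\notin\mathcal E$ for $i\ne j$;
- (b) $\alpha_i+\alpha_j>R$ for all $i,j$;
- (c) $\alpha_i+\alpha_j-\alpha_l\notin\mathcal E$ for $l\notin\{i,j\}$.

For the $k$th equation, define
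$$\begin{aligned}
\text{(L):}&\quad\mathcal N_k=\{-\alpha_i:i\in\mathcal I\},&&\mathcal T_k=\mathcal N_k\cup\{0\},\\
\text{(Q):}&\quad\mathcal N_k=\{0,\,-\alpha_j,\,\alpha_i-\alpha_l\},&&\mathcal T_k=\mathcal N_k\cup\{\alpha_i\}.
\end{aligned}$$
These sets lie in $[-R,R]$. Set
$$\mathcal S_f=\{\alpha_1,\dots,\alpha_t\},\quad\mathcal S_g=\bigcup_{k=1}^s(4kR+\mathcal N_k),\quad\mathcal T=\bigcup_{k=1}^s(4kR+\mathcal T_k),\quad L=(4s+3)R.$$
The size conditions of the proposition then hold. Write a pair (3) as
$$f=1+\sum_{i=1}^t\xi_iz^{\alpha_i},\qquad g=1+\sum_{k=1}^sz^{4kR}G_k,$$
where $G_k$ is a Laurent polynomial with exponents in $\mathcal N_k$.

The exponents of $fG_k$ lie in $[-R,2R]$. The intervals $4kR+[-R,2R]$ are disjoint from each other and from $[0,R]$. Condition (4) therefore splits into the conditions
$$[z^\tau](fG_k)=1\qquad(\tau\in\mathcal T_k,\ k\in\mathcal J_s).\tag{7}$$
A term of $G_k$ with exponent $\nu$ contributes to the coefficient of $z^\tau$ only when $\tau-\nu\in\mathcal E$.

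For an equation (L), write $G_k=\sum_{i\in\mathcal I}c_iz^{-\alpha_i}$. By (a), conditions (7) read
$$c_i=1\quad(i\in\mathcal I),\qquad\sum_{i\in\mathcal I}c_i\xi_i=1.\tag{8}$$

For an equation (Q), write $G_k=y+cz^{-\alpha_j}+c'z^{\alpha_i-\alpha_l}$. The differences $\tau-\nu$ are listed below, and the last column follows from (a)–(c).

| $\tau$ | $\nu=0$ | $\nu=-\alpha_j$ | $\nu=\alpha_i-\alpha_l$ | $[z^\tau](fG_k)$ |
|---|---|---|---|---|
| $-\alpha_j$ | $-\alpha_j$ | $0$ | $\alpha_l-\alpha_i-\alpha_j$ | $c$ |
| $\alpha_i-\alpha_l$ | $\alpha_i-\alpha_l$ | $\alpha_i+\alpha_j-\alpha_l$ | $0$ | $c'$ |
| $0$ | $0$ | $\alpha_j$ | $\alpha_l-\alpha_i$ | $y+c\xi_j$ |
| $\alpha_i$ | $\alpha_i$ | $\alpha_i+\alpha_j$ | $\alpha_l$ | $y\xi_i+c'\xi_l$ |

Thus (7) reads
$$c=1,\qquad c'=1,\qquad y+c\xi_j=1,\qquad y\xi_i+c'\xi_l=1.\tag{9}$$

In both cases the coefficients of $G_k$ are determined as integer polynomials in $\xi$, and the one remaining condition is the $k$th equation. The inverse map reads $\xi$ from the coefficients of $f$. ∎

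### B. Proof of Proposition 5

We reduce from positive one-in-three 3SAT, which is NP-complete [17]. It asks for a $0/1$ assignment under which each of some given triples of variables sums to one.

For each Boolean variable $\xi$, introduce unknowns $\eta,\xi',\zeta$ and the equations
$$\xi+\eta=1,\qquad\eta+\xi'=1,\qquad\zeta=1,\qquad\xi(1-\xi')+\zeta=1.\tag{10}$$
Add one equation (L) for each triple. This system is already in normal form. Apply Step 2 above and build the network of Theorem 2. Prescribe weight $1$ on all basic edges and $-1$ on the edge of type 4, so that $a=w=\sigma=1$.

Suppose the instance is satisfiable. The corresponding $f$ and $g$ have coefficients in $\{0,1\}$. Each $G_k$ has at most three terms, so the coefficients of $fg$ lie in $\{0,1,2,3\}$. The polynomial $h$ determined by (6) then has coefficients in $\{-2,-1,0,1\}$, and $\rho=\infty$.

Now take any choice of the free weights, and write $fg+h=\sum_{k<L}Q_k\lambda^k$, where $Q_0=1$. By (2),
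$$1/\rho=\max_{\mu^L=1}|\phi(\mu)|.$$
By (5), the remainder of $\phi$ modulo $\lambda^L-1$ has coefficient $Q_k-Q_{k-1}$ at $\lambda^k$ for $1\le k<L$. Parseval's identity and the Cauchy–Schwarz inequality give
$$|Q_k-1|\le\varepsilon:=\sqrt L/\rho\qquad(0\le k<L).$$
In particular, every equation in (8) and (9) holds with error at most $\varepsilon$.

Assume $\varepsilon\le1/2$. Fix a Boolean variable $\xi$ and put $M=1+|\xi|$. All implied constants below are absolute. The approximate equations attached to (10) give, in turn,
$$\eta=1-\xi+O(\varepsilon M),\qquad\xi'=\xi+O(\varepsilon M),\qquad\zeta=1+O(\varepsilon),$$
$$y=1-\xi+O(\varepsilon M),\qquad y\xi=O(\varepsilon).$$
Hence $|\xi(1-\xi)|/M^2=O(\varepsilon)$.

This ratio is bounded below by a positive constant when $\xi$ is at distance at least $1/10$ from $\{0,1\}$. So, if $\varepsilon$ is below a suitable absolute constant $\varepsilon_0$, every Boolean variable is within $1/10$ of $0$ or $1$. After rounding, the sum over each triple is an integer within $3/10+O(\varepsilon)$ of $1$. For $\varepsilon_0$ small enough, it equals $1$.

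An unsatisfiable instance therefore has $\varepsilon\ge\varepsilon_0$ for every choice of weights, and so $\rho\le\sqrt n/\varepsilon_0$. ∎

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, 1979.

[3] Y. Zhang and Y. Xia, "PTSC: a new definition for structural controllability under numerical perturbations," arXiv:2103.11908, 2021.

[4] Y. Zhang, Y. Xia, et al., "Perturbation-tolerant structural controllability for linear systems," *IEEE Trans. Autom. Control*, 2024.

[5] Y. Zhang, Y. Xia, and Y. Zhan, "On real structured controllability/stabilizability/stability radius: Complexity and unified rank-relaxation based methods," arXiv:2201.01112, 2022.

[6] Y. Zhang and T. Zhou, "Minimal structural perturbations for network controllability: Complexity analysis," arXiv:1803.07928, 2018.

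[7] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[8] M. Schaefer, J. Cardinal, and T. Miltzow, "The existential theory of the reals as a complexity class: A compendium," arXiv:2407.18006, 2024.

[9] Y. Shitov, "Three observations on spectra of zero-nonzero patterns," arXiv:1705.08765, 2017.

[10] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[11] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[12] OpenAI, "Hilbert's tenth problem over the rational numbers," preprint, github.com/openai/math, 2026.

[13] M. Bhargava and A. Burungale, "A Diophantine definition of $\mathbb Z$ in $\mathbb Q$," arXiv:2611.16130, 2026.

[14] R. A. Brualdi, Z. Huang, and X. Zhan, "Singular, nonsingular, and bounded rank completions of ACI-matrices," *Linear Algebra Appl.*, vol. 433, 2010.

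[15] Z. Huang and X. Zhan, "ACI-matrices all of whose completions have the same rank," *Linear Algebra Appl.*, vol. 434, 2011.

[16] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inform. Process. Lett.*, vol. 18, 1984.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
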